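# A sharp sampling threshold for functional envelopes with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the linearity and coverage conditions, the functional envelope method of Zhang, Wang and Wu needs only two noisy measurements per curve. In this article, we determine how many are needed without these conditions. We consider predictors with distinct eigenvalues, independent principal component scores, a finite exponential moment, and smooth, locally linearly independent eigenfunctions. Among regressions whose envelope has dimension at most $u$, where $u\ge2$, the envelope is identified from $M$ measurements per curve if and only if $M\ge\lfloor u/2\rfloor+1$. The lower bound holds for the covariance of Brownian motion, even when coverage fails in a single direction. At or above the threshold, an envelope of known dimension can be estimated at the pointwise rate $n^{-2/5}$ if the covariance is twice continuously differentiable. For Gaussian predictors with a finite-dimensional envelope, $\lfloor d/2\rfloor+1$ measurements suffice, where $d$ is the dimension of the central subspace. For $d\ge2$, this number is optimal when $d$ is odd and within one of optimal when $d$ is even.

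*Keywords:* Coverage condition, envelope model, identifiability, sparse functional data, sufficient dimension reduction.

## 1. Introduction

Envelopes originate in the work of Cook et al. [4, 5], who enlarge a dimension reduction subspace until it reduces a covariance matrix. Zhang et al. [15] brought this idea to the regression of a scalar $Y$ on a random function $X$ with covariance operator $\Sigma$. Their Theorems 3 and 4 give the rate $(nh)^{-1/2}+h^2$ for the envelope and the central subspace $\mathcal S_{Y|X}$. With the best bandwidth $h$ this is $n^{-2/5}$, and two noisy measurements per curve are enough.

These results rest on the coverage condition $\mathrm{span}(\Lambda)=\Sigma\mathcal S_{Y|X}$, where $\Lambda=\mathrm{var}\{\mathrm E(X\mid Y)\}$. The earlier inverse regression methods for sparse curves [10, 12] also recover only directions that appear in $\mathrm E(X\mid Y)$, and the minimax theory for fully observed curves in [2] assumes coverage as well. The condition can fail for quadratic effects and interactions. With a fully observed predictor, one can turn to higher inverse moments [13] or, in the Gaussian case, to Hermite expansions [7]. With a few measurements per curve, it is not clear that the missing directions leave any trace in the data. Index models have been fitted to such data [11], but we know of no published work that determines how many measurements an envelope requires.

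The goal of this paper is to find that number. We drop linearity and coverage, and assume instead independent scores, an exponential moment, and a local independence condition on the eigenfunctions. These assumptions hold for Brownian motion. We show that $M\ge2$ measurements per curve identify the whole distribution of $(X,Y)$ among regressions with envelope dimension at most $2M-1$, and that identification fails at dimension $2M$. In the identifiable range, and for a smooth covariance, the rate of [15] for an envelope of known dimension is retained. For Gaussian predictors, the envelope may have any finite dimension, and only the central subspace needs dimension at most $2M-1$.

The closest mathematical precedent is the sharp Cramér–Wold theorem of [6]; see also [1, 8]. Under a moment condition, a distribution is determined by its projections in any set of directions not contained in a projective hypersurface. In our problem the available directions form the secant variety of the curve traced by the eigenfunctions. Each measurement contributes a weight and a time, and the resulting dimension count $2M$ is classical [14]. This count does not prove identification, because the subspace is unknown. Two candidates can together span $4M-2$ dimensions, in which the available directions may well lie in a hypersurface. Proposition 2 resolves this difficulty.

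As a motivating example, let $X$ be Brownian motion with scores $\xi_1,\xi_2,\ldots$, and let $Y=\xi_1\xi_2\xi_3+\epsilon$ with independent noise. Then $\Lambda=0$, so inverse regression finds nothing. Nevertheless, two measurements per curve identify this regression, and every other regression on three unknown principal components. In contrast, any five principal components span the central subspace of some response that is independent of $\{X(s),X(t)\}$ for every pair $(s,t)$.

## 2. Identification of the functional envelope

### 2.1. Sufficient dimension reduction with sparse data

Let $\mathcal H=L^2[0,1]$. A finite-dimensional subspace $\mathcal S\subset\mathcal H$ is sufficient if $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. As in [15], we assume that there is a smallest sufficient subspace $\mathcal S_{Y|X}$, and write $d$ for its dimension. The envelope $\mathcal E=\mathcal E_\Sigma(\mathcal S_{Y|X})$ is the smallest reducing subspace of $\Sigma$ that contains $\mathcal S_{Y|X}$, and $u=\dim\mathcal E$.

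We observe independent copies of $(Y,T,U)$, where $T=(T_1,\ldots,T_M)$, $U=(U_1,\ldots,U_M)^\top$ and $U_j=X(T_j)+\varepsilon_j$. We use the following conditions.

**C1.** The process $X$ is centered, has continuous paths, and satisfies $\mathrm E\exp(c\sup_t|X(t)|)<\infty$ for some $c>0$. Its eigenvalues satisfy $\theta_1>\theta_2>\cdots>0$, and its eigenfunctions $\phi_j$ form an orthonormal basis of $\mathcal H$. The scores $\xi_j=\langle\phi_j,X\rangle$ are independent.

**C2.** Each $\phi_j$ is continuously differentiable on $(0,1)$, and no nonzero finite linear combination of the $\phi_j$ vanishes on an open interval.

**C3.** The $T_j$ are iid uniform on $[0,1]$. The $\varepsilon_j$ are iid and centered, with $\mathrm E\exp(c|\varepsilon_j|)<\infty$ for some $c>0$. The times, the errors and $(X,Y)$ are mutually independent.

Condition C2 holds whenever the eigenfunctions are analytic. The covariance, the score distributions, the error distribution and the conditional distribution of $Y$ are all unknown.

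Unless stated otherwise, $u$ is finite. Since the eigenvalues are distinct, $\mathcal E=\mathrm{span}(\phi_j:j\in\mathcal J)$ for a set $\mathcal J$ of size $u$. Fix $L\ge\max\mathcal J$ and identify $\mathrm{span}(\phi_1,\ldots,\phi_L)$ with $\mathbb R^L$. Write $\xi=(\xi_1,\ldots,\xi_L)^\top$, $\Phi=(\phi_1,\ldots,\phi_L)^\top$, and
$$
x(a,t)=\sum_{j=1}^M a_j\Phi(t_j),\qquad a\in\mathbb R^M,\ t\in[0,1]^M .
$$

### 2.2. The tilted response distribution

We replace the inverse mean by a generating function that contains all inverse moments. A *form* means a homogeneous polynomial.

**Definition 1.** *For $y\in\mathbb R$ and $x$ near $0\in\mathbb R^L$, let*
$$
F_y(x)=\frac{\mathrm E\{\mathbf 1(Y\le y)\exp(x^\top\xi)\}}{\mathrm E\exp(x^\top\xi)}=\sum_{k\ge0}F_{y,k}(x),
$$
*where $F_{y,k}$ is a form of degree $k$. Let $\mathcal W$ be the span of all gradients $\nabla F_{y,k}(x)$, and let $\nu=\dim\mathcal W$.*

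The linear terms have gradients $\mathrm E\{\xi\mathbf 1(Y\le y)\}$. These are the cumulative slicing functions of [12], and they span the range of $\Lambda$.

**Proposition 1.** *Assume C1 and C3.*

*(i) The variables that occur in at least one $F_y$ are exactly the $x_j$ with $j\in\mathcal J$. In particular, $\mathcal W\subseteq\mathcal E$ and $\nu\le u$.*

*(ii) If $X$ is Gaussian, then $\mathcal W=\Sigma\mathcal S_{Y|X}$ and $\nu=d$.*

*(iii) For all $y$, $k$, $a$ and $t$,*
$$
F_{y,k}\{x(a,t)\}=\mathrm E\left[\mathbf 1(Y\le y)\frac{(a^\top U)^k}{k!}-\sum_{l=0}^{k-1}F_{y,l}\{x(a,t)\}\frac{(a^\top U)^{k-l}}{(k-l)!}\,\middle|\,T=t\right]. \tag{1}
$$

By induction on $k$, the distribution of the data determines $F_{y,k}\{x(a,t)\}$ as a function of $(a,t)$. The next proposition is the key to recovering $F_{y,k}$ itself. We write $\partial_v$ for differentiation in the direction $v$.

**Proposition 2.** *Assume C2. Let $W_1,W_2\subseteq\mathbb R^L$ be subspaces of dimension at most $2M-1$, and let $G$ be a polynomial such that*
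$$
\partial_v\partial_wG=0\quad\text{for all }v\in W_1^\perp,\ w\in W_2^\perp. \tag{2}
$$
*If $G\{x(a,t)\}=0$ for all $a$ and $t$, then $G=0$.*

Condition (2) holds for $G=G_1-G_2$ whenever the gradients of $G_i$ lie in $W_i$. The set of forms that satisfy (2) for some such pair of subspaces is also closed, which will give stability in Section 4.

### 2.3. Identification without coverage

**Theorem 1.** *Let $M\ge2$. Consider two models that satisfy C1–C3, each with a finite-dimensional envelope and with $\nu\le2M-1$. If they give the same distribution to $(Y,T,U)$, then they give the same distribution to $(X,Y)$, and hence have the same envelope and central subspace.*

*The condition on $\nu$ holds if $u\le2M-1$. It also holds if $X$ is Gaussian and $d\le2M-1$.*

**Remark 1.** (Role of the finite envelope) Finiteness of $u$ cannot be dropped from the Gaussian statement. Let $X$ be Brownian motion, and let $g_1,\ldots,g_{M+1}$ be nonzero smooth functions with disjoint supports in $(0,1)$. The variables $Z_l=\langle-g_l'',X\rangle$ are independent, and $\mathrm{cov}\{Z_l,X(t)\}=g_l(t)$. Take a binary response with $\Pr(Y=1\mid X)=(1+\prod_l\tanh Z_l)/2$. By Lemma 2 in the Appendix, $d=M+1$. Any $M$ times miss the support of some $g_l$, and that $Z_l$ is independent of the sampled values and the other indices jointly. Hence $Y$ is independent of the sampled values. Under C2, a finite envelope excludes such localized functions from $\Sigma\mathcal S_{Y|X}$.

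## 3. Lower bounds

In this section, $\Sigma$ is the covariance of a Gaussian process that satisfies C1 and C2, with eigenfunctions of the form
$$
\phi_j(t)=w(t)\,p_{j-1}\{\rho(t)\},\qquad j\ge1, \tag{3}
$$
for some functions $w,\rho$ and polynomials $p_k$ of degree exactly $k$. Brownian motion qualifies, because
$$
\sin\{(j-\tfrac12)\pi t\}=\sin(\pi t/2)\Big\{1+2\sum_{k=1}^{j-1}\cos(k\pi t)\Big\},
$$
so we may take $\rho(t)=\cos(\pi t)$. The same eigenfunctions with $\theta_j=j^{-6}$ give a covariance with the smoothness assumed in [15].

**Theorem 2.** *Let $M\ge1$ and let $\Sigma$ be as above. In each statement, $X$ has covariance $\Sigma$ and independent scores, and the linearity condition holds.*

*(i) For every $u\ge2M$, there are a predictor $X$ satisfying C1 and C2 and two responses $Y_1,Y_2$ with the following properties. Their central subspaces equal their envelopes and are*
$$
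\mathcal E_1=\mathrm{span}(\phi_j:j\le u+1,\ j\ne2M+1),\qquad
\mathcal E_2=\mathrm{span}(\phi_j:j\le u+1,\ j\ne2M).
$$
*For both responses, $\mathrm{span}(\Lambda)=\mathcal E_1\cap\mathcal E_2$. For every $t\in[0,1]^M$, the distribution of $(Y_i,X(t_1),\ldots,X(t_M))$ is the same for $i=1$ and $i=2$.*

*(ii) Let $X$ be Gaussian. For every finite set $\mathcal J$ with $|\mathcal J|\ge2M+1$, there is a Bernoulli$(1/2)$ response with central subspace $\mathrm{span}(\phi_j:j\in\mathcal J)$ that is independent of $(X(t_1),\ldots,X(t_M))$ for every $t$.*

*(iii) Suppose that the exponential moment in C1 is weakened to finiteness of all moments of $\sup_t|X(t)|$. Then there are a predictor $X$ and two Bernoulli$(1/2)$ responses, with central subspaces $\mathrm{span}(\phi_{M+1})$ and $\mathrm{span}(\phi_{M+2})$, each independent of $(X(t_1),\ldots,X(t_M))$ for every $t$.*

In part (i), coverage fails in exactly one direction. The two data distributions coincide, while $\|P_{\mathcal E_1}-P_{\mathcal E_2}\|=1$ in operator norm. Consequently, every estimator $\widehat P$ satisfies
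$$
\max_{i=1,2}\ {\Pr}_i\big(\|\widehat P-P_{\mathcal E_i}\|\ge1/2\big)\ge1/2
$$
for every sample size. This remains true when there is no measurement error and $d$, $u$ and the distribution of $X$ are known. Combining Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Let $u\ge2$. Among models satisfying C1–C3 with envelope dimension at most $u$, the envelope is identified if and only if*
$$
M\ge\lfloor u/2\rfloor+1 .
$$
*The same is true of the central subspace.*

**Remark 2.** (Gaussian predictors) Consider Gaussian predictors satisfying C1 and C2, with finite envelopes and central subspaces of dimension at most $d$, where $d\ge2$. Theorem 1 shows that $\lfloor d/2\rfloor+1$ measurements suffice, and Theorem 2(ii) shows that $\lceil d/2\rceil$ are necessary. The two numbers agree for odd $d$. Our construction for Theorem 2(i) uses logistic scores, and we do not settle the Gaussian case $d=2M$.

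**Remark 3.** (Dependence on the eigenfunctions) The threshold is exact over the class and for each covariance in this section, but other covariances can be easier. If the eigenfunctions satisfy no homogeneous polynomial identity, then Proposition 2 holds for forms without assumption (2). The proof of Theorem 1 then shows that two measurements identify every finite envelope.

## 4. Estimation procedure and consistency

Let $M\ge2$. To simplify notation, suppose that there are $2n$ subjects. One half is used in Section 4.1 and the other in Section 4.2.

### 4.1. Estimating the eigenfunctions

Divide $[0,1]$ into intervals of equal length $h\asymp n^{-1/5}$. Let $\Pi$ be the orthogonal projection onto functions that are affine on each interval, and let $\Pi(s,t)$ be its kernel. Let $\widehat\Sigma$ be the symmetrization of
$$
\frac1n\sum_{i=1}^nU_{i1}U_{i2}\,\Pi(s,T_{i1})\,\Pi(t,T_{i2}),
$$
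and let $(\widehat\theta_j,\widehat\phi_j)$ be its positive eigenvalues, in decreasing order, and their eigenfunctions. The following rate is known for kernel smoothers [9]. We include a short proof for this estimator.

**Lemma 1.** *Assume C1 and C3, and let $\Sigma$ be twice continuously differentiable on $[0,1]^2$. For each fixed $j$ and a suitable sign of $\widehat\phi_j$, we have $|\widehat\theta_j-\theta_j|+\|\widehat\phi_j-\phi_j\|=O_p(n^{-2/5})$ and $\sup_t|\widehat\phi_j(t)|=O_p(1)$.*

### 4.2. Estimating the envelope and the central subspace

Fix a level $K$, no larger than the number of positive eigenvalues of $\widehat\Sigma$. Put $\widehat\Phi=(\widehat\phi_1,\ldots,\widehat\phi_K)^\top$ and $\widehat x_i(a)=\sum_ja_j\widehat\Phi(T_{ij})$. Let $\mathcal C_{K,k}$ be the set of forms of degree $k$ on $\mathbb R^K$ whose gradients span at most $2M-1$ dimensions. Let $y_1,y_2,\ldots$ enumerate the rationals.

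For each $y\in\{y_1,\ldots,y_K\}$, we fit (1) recursively, starting from $\widehat F_{y,0}=n^{-1}\sum_i\mathbf 1(Y_i\le y)$. For $k=1,\ldots,K$, define
$$
\widehat e_i(F;a)=\mathbf 1(Y_i\le y)\frac{(a^\top U_i)^k}{k!}-\sum_{l=0}^{k-1}\widehat F_{y,l}\{\widehat x_i(a)\}\frac{(a^\top U_i)^{k-l}}{(k-l)!}-F\{\widehat x_i(a)\},
$$
$$
\widehat\Delta_{y,k}(F)=\left[\int_{[0,1]^{2M}}\Big\{\frac1n\sum_{i=1}^n\mathbf 1(T_i\le\tau)\,\widehat e_i(F;a)\Big\}^2da\,d\tau\right]^{1/2},
$$
where $T_i\le\tau$ is meant coordinatewise. Let $\widehat F_{y,k}$ minimize $\widehat\Delta_{y,k}$ over $\mathcal C_{K,k}$ to within $1/n$. Neither the score distributions nor the error distribution has to be estimated. The role of the inverse regression kernel is taken by
$$
\widehat\Gamma_K=\sum_{y\in\{y_1,\ldots,y_K\}}\ \sum_{k=1}^K\int_{[-1,1]^K}\nabla\widehat F_{y,k}(x)\,\nabla\widehat F_{y,k}(x)^\top dx .
$$

Set $\delta_n=n^{-1/5}$ and $\widehat{\mathcal J}_K=\{j:(\widehat\Gamma_K)_{jj}>\delta_n\}$. Choose the smallest $K$ for which all the values $\widehat\Delta_{y,k}(\widehat F_{y,k})$ are at most $\delta_n$ and the relevant stopping rule holds:

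(a) when $u$ is given, $|\widehat{\mathcal J}_K|=u$;

(b) when $X$ is Gaussian and $d$ is given, $\widehat\Gamma_K$ has at least $d$ eigenvalues above $\delta_n$.

If there is no such $K$, return zero. Otherwise, let $\widehat P_\gamma$ project onto $\mathrm{span}(\widehat\phi_j:j\in\widehat{\mathcal J}_K)$. Under rule (b), let $\widehat w_1,\ldots,\widehat w_d$ be the leading eigenvectors of $\widehat\Gamma_K$, and let $\widehat P_\beta$ project onto the span of the functions $\sum_{j\le K}\widehat\theta_j^{-1}\widehat w_{lj}\widehat\phi_j$, $l=1,\ldots,d$.

**Theorem 3.** *Assume C1–C3, $M\ge2$ and $1\le u<\infty$, and let $\Sigma$ be twice continuously differentiable on $[0,1]^2$.*

*(i) If $u\le2M-1$, then rule (a) gives $\|\widehat P_\gamma-P_{\mathcal E}\|=O_p(n^{-2/5})$.*

*(ii) If $X$ is Gaussian and $d\le2M-1$, then rule (b) gives*
$$
\|\widehat P_\gamma-P_{\mathcal E}\|+\|\widehat P_\beta-P_{\mathcal S_{Y|X}}\|=O_p(n^{-2/5}).
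$$

As in [15], these are rates for a fixed distribution. The minimization over $\mathcal C_{K,k}$ is not convex, and we make no claim about its computational cost.

## Appendix

**Proof of Proposition 1.** The function $\pi_y=\Pr(Y\le y\mid X)$ depends only on the scores indexed by $\mathcal J$. By independence, the other scores cancel from the ratio defining $F_y$.

Suppose that $j\in\mathcal J$ and that $x_j$ occurs in no $F_y$. Let $\bar\pi_y$ be the average of $\pi_y$ over $\xi_j$, and let $x^{(j)}$ be $x$ with its $j$th coordinate set to zero. For $x$ near zero,
$$
\mathrm E(\bar\pi_ye^{x^\top\xi})=F_y(x^{(j)})\,\mathrm Ee^{x^\top\xi}=\mathrm E(\pi_ye^{x^\top\xi}).
$$
Uniqueness of Laplace transforms gives $\bar\pi_y=\pi_y$ almost surely. Then $\mathrm{span}(\phi_l:l\in\mathcal J\setminus\{j\})$ is sufficient and reduces $\Sigma$, contradicting the minimality of $\mathcal E$. This proves (i).

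For (ii), let $B\subseteq\mathbb R^L$ be a subspace and write $x=x_B+x_0$, with $x_B\in B$ and $x_0\perp\Sigma B$. Since $X$ is Gaussian, $x_0^\top\xi$ is independent of $P_B\xi$. Hence
$$
\mathrm E\{\mathrm E(\pi_y\mid P_B\xi)\,e^{x^\top\xi}\}=F_y(x_B)\,\mathrm Ee^{x^\top\xi}.
$$
By uniqueness again, $B$ is sufficient if and only if $F_y(x)=F_y(x_B)$ for all $x$ and $y$. This is equivalent to $\mathcal W\subseteq\Sigma B$, so the smallest sufficient $B$ satisfies $\Sigma B=\mathcal W$.

For (iii), condition on $T=t$ and write $a^\top U=x(a,t)^\top\xi+R$. By the Karhunen–Loève expansion, $R$ is a function of the errors and the scores with index above $L$, so it is independent of $(Y,\xi)$. For small $a$, the moment assumptions give
$$
\mathrm E\{\mathbf 1(Y\le y)e^{a^\top U}\mid T=t\}=F_y\{x(a,t)\}\,\mathrm E(e^{a^\top U}\mid T=t).
$$
Comparing terms of degree $k$ in $a$ gives (1). □

**Proof of Proposition 2.** We expand $G$ about a combination of $M-1$ points of the curve $\Phi$, and use the remaining point as a probe. Removing tangent directions in this way is a classical device in the study of secant varieties [14].

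*Step 1.* For $t\in(0,1)^m$, let $Z(t)=\mathrm{span}\{\Phi(t_j),\Phi'(t_j):j\le m\}$. We claim that, for each subspace $W$,
$$
\dim\{W\cap Z(t)^\perp\}\le\max(\dim W-2m,\,0) \tag{4}
$$
on an open dense set of $t$. Openness follows from lower semicontinuity of rank. For density, we can choose the $t_j$ one at a time, so it suffices to treat $m=1$.

If $\dim W\le1$, the claim follows directly from C2. Otherwise, take linearly independent $c_1,c_2\in W$ and put $f_i=c_i^\top\Phi$. Every open interval has a subinterval on which $f_1$ has no zero. If $f_1f_2'-f_1'f_2$ vanished throughout that subinterval, then $f_2/f_1$ would be constant there, contradicting C2. So at some point of the subinterval, $\Phi(t)$ and $\Phi'(t)$ impose two independent constraints on $W$. This proves the claim.

*Step 2.* Take $m=M-1$. Let $\Omega$ be the nonempty open set of $(a,t)\in\mathbb R^m\times(0,1)^m$ such that all $a_j\ne0$ and (4) holds for both $W_1$ and $W_2$. Put $x^-(a,t)=\sum_{j\le m}a_j\Phi(t_j)$. When $M=1$, read $x^-=0$ and $Z=\{0\}$.

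Suppose that $G\ne0$. Let $r$ be the smallest order of a partial derivative of $G$ that is nonzero somewhere on $x^-(\Omega)$, say at $x_0=x^-(a^0,t^0)$. Since $G$ vanishes on $x^-(\Omega)$, we have $r\ge1$. Let $Q\neq0$ be the homogeneous part of degree $r$ of $z\mapsto G(x_0+z)$.

For every $s$, the polynomial $b\mapsto G\{x_0+b\Phi(s)\}$ is zero. Its coefficient of $b^r$ gives
$$
Q\{\Phi(s)\}=0\quad\text{for all }s\in(0,1). \tag{5}
$$
All partial derivatives of $G$ of order $r-1$ vanish on $x^-(\Omega)$. Differentiating these identities in $a_j$ and $t_j$, and using $a_j^0\ne0$, shows that $\partial_vQ=0$ for all $v\in Z(t^0)$.

The form $Q$ also inherits (2). Therefore $\partial_v\partial_wQ=0$ for all $v\in W_1^\perp+Z(t^0)$ and $w\in W_2^\perp+Z(t^0)$. By (4), each of these two spaces has codimension at most one. So there are nonzero vectors $g_1,g_2$ such that
$$
\partial_v\partial_wQ=0\quad\text{for all }v\perp g_1,\ w\perp g_2. \tag{6}
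$$

*Step 3.* We show that the real zeros of $Q$ lie in at most two hyperplanes through the origin. This is clear for $r=1$, so let $r\ge2$.

If $g_1$ and $g_2$ are parallel, choose linear coordinates with $z_1=g_1^\top z$. By (6), $Q$ is affine in the other coordinates. Hence $Q$ is $z_1^{r-1}$ times a nonzero linear form.

Otherwise, choose linear coordinates with $z_1=g_1^\top z$ and $z_2=g_2^\top z$. Then (6) says that $\partial_i\partial_jQ=0$ whenever $i\ne1$ and $j\ne2$. Every second partial derivative other than $\partial_1^2Q$ and $\partial_2^2Q$ therefore vanishes, and $Q=c_1z_1^r+c_2z_2^r$ for constants that are not both zero.

In both cases the assertion follows. By (5), the interval $(0,1)$ is then covered by two sets of the form $\{s:c^\top\Phi(s)=0\}$ with $c\ne0$. These sets are closed, and they have empty interior by C2. This is a contradiction. □

**Proof of Theorem 1.** All conditional moments below are continuous in $t$, so the data distribution determines them everywhere. First, $\mathrm E(U_1U_2\mid T_1=s,T_2=t)=\Sigma(s,t)$. The two models therefore share their eigenvalues and, after a common choice of signs, their eigenfunctions.

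For $k\ge2$, take the joint cumulant of $k-1$ copies of $U_1$ and one copy of $U_2$, given $T_1=s$ and $T_2=t$. The independent errors contribute nothing to it. Integrating against $\phi_j(t)$ gives
$$
\mathrm{cum}\{X(s),\ldots,X(s),\xi_j\}=\phi_j(s)^{k-1}\,\mathrm{cum}_k(\xi_j),
$$
because $X(s)-\xi_j\phi_j(s)$ is independent of $\xi_j$. All cumulants of each score are thus the same in the two models. By the exponential moment and independence, so is the distribution of $X$.

Choose $L$ large enough for both envelopes. Let $G$ be the difference between the forms $F_{y,k}$ of the two models. It satisfies (2), with $W_1,W_2$ the two spaces $\mathcal W$. By (1) and induction on $k$, it vanishes at every $x(a,t)$. Proposition 2 gives $G=0$.

Hence $\mathrm E\{\mathbf 1(Y\le y)e^{x^\top\xi}\}$ is the same in both models for all $y$ and all small $x$, which determines the distribution of $(Y,\xi)$. The remaining scores are independent of $(Y,\xi)$ and have the same distribution in both models. The last assertion of the theorem follows from Proposition 1. □

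To compute the central subspaces in our examples, we use a version of the usual existence argument for predictors with positive densities [3].

**Lemma 2.** *Suppose that the scores are independent and have densities that are positive almost everywhere. Let $Y$ take finitely many values, with $\Pr(Y=y\mid X)=\pi_y(X)$ for continuously differentiable functions $\pi_y$ on $\mathcal H$. If the span $\mathcal S$ of their gradients is finite-dimensional, then it is the central subspace.*

**Proof.** Each $\pi_y$ is constant along $\mathcal S^\perp$, so $\mathcal S$ is sufficient. Let $\mathcal S'$ be any sufficient subspace, and let $v\perp\mathcal S'$ be a finite linear combination of the $\phi_j$. The distributions of $X$ and $X+v$ have the same null sets, and $\pi_y(X)$ is almost surely a function of $P_{\mathcal S'}X$. Hence $\pi_y(X+v)=\pi_y(X)$ almost surely. Since $X$ has full support in $\mathcal H$, continuity gives $\pi_y(\cdot+v)=\pi_y$. Such vectors $v$ form a dense subspace of $\mathcal S'^\perp$, because $\mathcal S'$ is finite-dimensional. Every gradient therefore lies in $\mathcal S'$. □

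**Proof of Theorem 2.** Each predictor below is the Gaussian process with finitely many scores replaced by independent centered variables of the same variance. Its covariance is unchanged, and the required moments of $\sup_t|X(t)|$ follow from Fernique's theorem. Each central subspace will be spanned by eigenfunctions, so independence of the scores gives the linearity condition.

Call a bounded function $\psi(\xi)$ *invisible* if $\mathrm E[\psi(\xi)\exp\{\mathrm i\,x(a,t)^\top\xi\}]=0$ for all $a$ and $t$. Since $\sum_ja_jX(t_j)-x(a,t)^\top\xi$ is independent of $\xi$, uniqueness of Fourier transforms then gives
$$
\mathrm E\{\psi(\xi)\mid X(t_1),\ldots,X(t_M)\}=0\quad\text{for every }t. \tag{7}
$$

By (3), $w\rho^k=\ell_k(\Phi)$ for a linear form $\ell_k$ in $x_1,\ldots,x_{k+1}$ whose coefficient $\lambda_k$ of $x_{k+1}$ is nonzero. Define the Hankel determinants
$$
H_m(x)=\det\{\ell_{i+j}(x)\}_{0\le i,j\le m},\qquad H_{-1}=1.
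$$
The form $H_m$ has degree $m+1$ and involves only $x_1,\ldots,x_{2m+1}$. At $x=x(a,t)$, the matrix is a sum of $M$ matrices of rank at most one. At the coordinate vector $e_{m+1}$, it has zeros above the antidiagonal and $\lambda_m$ on it. Therefore
$$
H_m\{x(a,t)\}=0\ \text{ for }m\ge M,\qquad H_m(e_{m+1})\ne0\ \text{ for }m\ge0. \tag{8}
$$

*Part (i).* Take $L=u+1$. We split $H_M$ into two forms, each involving at most $2M$ variables. The variable $x_{2M+1}$ appears only in the last diagonal entry of the matrix, so
$$
H_M=D_1-D_2,\qquad D_1=H_M|_{x_{2M+1}=0},\qquad D_2=-\lambda_{2M}\,x_{2M+1}H_{M-1}.
$$
The form $D_2$ involves $x_{2M+1}$ but not $x_{2M}$. The form $D_1$ does not involve $x_{2M+1}$. It does involve $x_{2M}$, since the coefficient of $x_{2M}^2$ is $-\lambda_{2M-1}^2H_{M-2}\ne0$.

Give $\xi_1,\ldots,\xi_L$ logistic distributions, and let $f$ be their joint density. For the standard logistic density $g$, each ratio $g^{(k)}(z)/g(z)$ is a polynomial in $\tanh(z/2)$. Hence, for any polynomial $D$, the function $\psi_D=\{D(-\nabla)f\}/f$ is smooth and bounded. Integration by parts gives
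$$
\mathrm E\{\psi_D(\xi)e^{x^\top\xi}\}=D(x)\,\mathrm Ee^{x^\top\xi} \tag{9}
$$
for small real $x$ and for purely imaginary $x$. By (9) and the product form of $f$, the function $\psi_D$ involves exactly the same coordinates as $D$. By (8), (9) and homogeneity, $\psi_{D_1}-\psi_{D_2}=\psi_{H_M}$ is invisible.

Let $I=\{1,\ldots,u+1\}\setminus\{2M,2M+1\}$. For small $\eta>0$, define
$$
\Pr(Y_i=0\mid X)=\frac{1+\eta\psi_{D_i}(\xi)}{2u},\qquad
\Pr(Y_i=j\mid X)=\frac{1+\eta\psi_{x_j}(\xi)}{2u}\quad(j\in I),
$$
and put the remaining mass at $-1$. By (7), the two responses have the same conditional distribution given any $M$ values of $X$.

Each $\psi_{x_j}$ is a nonconstant function of $\xi_j$ alone, so the gradients of these probabilities span $\mathcal E_i$. Lemma 2 shows that $\mathcal E_i$ is the central subspace, and it reduces $\Sigma$. Finally, (9) gives $\mathrm E(\xi\psi_{x_j})=e_j$. It also gives $\mathrm E(\xi\psi_{D_i})=0$, because $D_i$ has degree $M+1\ge2$. Thus $\mathrm{span}(\Lambda)=\mathrm{span}(\phi_j:j\in I)$.

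*Part (ii).* This part and the next adapt standard counterexamples to the Cramér–Wold theorem with restricted directions [1, 6, 8]. By (3), each coordinate of $x(a,t)$ is a polynomial in the $2M$ quantities $b_j=a_jw(t_j)$ and $\rho(t_j)$. More than $2M$ such polynomials are algebraically dependent. Hence some nonzero polynomial $D$ in the variables indexed by $\mathcal J$ vanishes at every $x(a,t)$. Since $x(a,t)$ is linear in $a$, we may take $D$ to be a form.

Let $f$ be the Gaussian density of $(\xi_j)_{j\in\mathcal J}$, and let $\chi$ be a nonzero smooth function with compact support. The function $\psi=\{D(\nabla)\chi\}/f$ is smooth and compactly supported. Taking Fourier transforms of $D(\nabla)\chi$ shows that $\psi$ is nonzero and invisible. A nonzero compactly supported function cannot be constant along any direction, so its gradients span $\mathbb R^{\mathcal J}$. Take $\Pr(Y=1\mid X)=(1+\eta\psi)/2$ for small $\eta>0$, and apply (7) and Lemma 2.

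*Part (iii).* Take $L=2M+3$. Normalize the square of the Fourier transform of a nonzero, even, smooth, compactly supported real function. The resulting density is even and positive almost everywhere, has all moments finite, and has a compactly supported characteristic function. Give $\xi_1,\ldots,\xi_L$ rescaled versions of this density. The characteristic function of $\xi$ then vanishes outside a ball of some radius $R$.

Let $j\in\{M+1,M+2\}$. The function $x\mapsto\mathrm E\{\cos(\omega\xi_j)e^{\mathrm ix^\top\xi}\}$ vanishes outside the balls of radius $R$ about $\pm\omega e_j$. By (8) and homogeneity, $H_{j-1}$ has no zero in these balls when $\omega$ is large. They therefore contain no point $x(a,t)$, and $\cos(\omega\xi_j)$ is invisible. Take $\Pr(Y=1\mid X)=\{1+\cos(\omega\xi_j)\}/2$, and apply (7) and Lemma 2. □

**Proof of Lemma 1.** The kernel satisfies $|\Pi(s,t)|\le4/h$ and vanishes unless $s$ and $t$ lie in the same interval. Hence $\|\Pi(\cdot,t)\|^2=\Pi(t,t)\le4/h$ and $\sup|\Pi\phi_j|\le4\sup|\phi_j|$. We have $\mathrm E\widehat\Sigma=\Pi\Sigma\Pi$, which is within $O(h^2)$ of $\Sigma$ in Hilbert–Schmidt norm. Bounding the second moment of each summand gives
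$$
\|\widehat\Sigma-\Sigma\|_{\mathrm{HS}}=O_p(n^{-1/2}h^{-1}+h^2)=o_p(1),\qquad
\|(\widehat\Sigma-\theta_j)\phi_j\|=O_p\{(nh)^{-1/2}+h^2\}.
$$
By the first bound, all eigenvalues of $\widehat\Sigma$ other than $\widehat\theta_j$ stay a fixed distance from $\theta_j$ with probability tending to one. Expanding $\phi_j$ in an eigenbasis of $\widehat\Sigma$ in the second bound gives the stated rates. Finally, $\widehat\phi_j$ lies in the range of $\Pi$, so $\sup|\widehat\phi_j-\Pi\phi_j|\le2h^{-1/2}\|\widehat\phi_j-\phi_j\|=o_p(1)$. □

**Proof of Theorem 3.** In both cases $\nu\le2M-1$. Put $r_n=n^{-2/5}$. Changing the sign of $\widehat\phi_j$ only reparametrizes the procedure, so we may use the signs in Lemma 1. Fix $K$, take $L\ge\max(K,\max\mathcal J)$, and regard all forms as forms on $\mathbb R^L$. Write $|G|$ for the Euclidean norm of the coefficients of $G$.

*Step 1.* For forms of a fixed degree $k$, define
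$$
\|G\|_*^2=\int_{[0,1]^{2M}}\Big[\int_{t\le\tau}G\{x(a,t)\}\,dt\Big]^2da\,d\tau .
$$
If $\|G\|_*=0$, then $G\{x(a,t)\}=0$ for all $a$ and $t$, since this function is continuous in $t$ and polynomial in $a$. Let $\mathcal D$ be the set of forms of degree $k$ that satisfy (2) for some $W_1,W_2$ of dimension at most $2M-1$. It is a closed cone, because Grassmannians are compact. By Proposition 2, $\|\cdot\|_*$ is positive on the compact set $\{G\in\mathcal D:|G|=1\}$. Hence, for some $c>0$,
$$
\|F-F_{y,k}\|_*\ge c\,|F-F_{y,k}|\quad\text{for all }F\in\mathcal C_{K,k}. \tag{10}
$$

*Step 2.* Suppose that, for every $l<k$, the form $F_{y,l}$ involves only $x_1,\ldots,x_K$ and $|\widehat F_{y,l}-F_{y,l}|=O_p(r_n)$. This holds for $k=1$. We claim that, uniformly over $F\in\mathcal C_{K,k}$,
$$
\big|\widehat\Delta_{y,k}(F)-\|F-F_{y,k}\|_*\big|\le O_p(r_n)(1+|F|). \tag{11}
$$

Let $e_i(F;a)$ be $\widehat e_i(F;a)$ with the true eigenfunctions and the true lower-degree forms in place of their estimates. By (1), its conditional mean given $T_i=t$ is $(F_{y,k}-F)\{x(a,t)\}$. It is affine in $F$, with coefficients whose second moments are bounded over $a\in[0,1]^M$. The sampling error in the criterion is therefore $O_p(n^{-1/2})(1+|F|)$.

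The functions $\phi_m$ are bounded, and $\sup|\widehat\phi_m|=O_p(1)$ for $m\le K$. So, uniformly in $i$, $a\in[0,1]^M$ and $F$,
$$
|\widehat e_i-e_i|\le O_p(1)(1+|F|)(1+|U_i|)^k\Big\{r_n+\sum_{j\le M}\sum_{m\le K}|\widehat\phi_m(T_{ij})-\phi_m(T_{ij})|\Big\}.
$$
By sample splitting and Lemma 1, the empirical mean square of the expression in braces is $O_p(r_n^2)$. The Cauchy–Schwarz inequality now gives (11).

Combine (10) and (11), and use $|F|\le|F_{y,k}|+|F-F_{y,k}|$. With probability tending to one,
$$
|F-F_{y,k}|\le(2/c)\,\widehat\Delta_{y,k}(F)+O_p(r_n)\quad\text{for all }F\in\mathcal C_{K,k}. \tag{12}
$$

*Step 3.* Call $K$ *adequate* if all $F_{y,k}$ with $y\in\{y_1,\ldots,y_K\}$ and $k\le K$ involve only $x_1,\ldots,x_K$.

If $K$ is adequate, then $F_{y,k}\in\mathcal C_{K,k}$. Under the hypothesis of Step 2, (11) gives $\widehat\Delta_{y,k}(\widehat F_{y,k})\le\widehat\Delta_{y,k}(F_{y,k})+1/n=O_p(r_n)$, and (12) gives $|\widehat F_{y,k}-F_{y,k}|=O_p(r_n)$. By induction, these bounds hold for all $k\le K$. Thus $\widehat\Gamma_K=\Gamma_K+O_p(r_n)$, where $\Gamma_K$ is defined from the true forms.

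If $K$ is not adequate, choose $y$ and the smallest $k$ such that $F_{y,k}$ involves a later variable. The same induction applies to all lower degrees, so (12) holds. Its left side is bounded away from zero on $\mathcal C_{K,k}$. Hence this level is rejected with probability tending to one.

*Step 4.* Every $K\ge\max\mathcal J$ is adequate. For adequate $K$, the range of $\Gamma_K$ is the span of the gradients of the forms used at that level, so it lies in $\mathcal W$. The coefficients of $F_{y,k}$ are right-continuous in $y$, and $\mathcal W$ is finite-dimensional. The range therefore equals $\mathcal W$ for all large $K$. By Proposition 1(i), the set $\mathcal J_K=\{j:(\Gamma_K)_{jj}>0\}$ is contained in $\mathcal J$, and equals $\mathcal J$ whenever the range is $\mathcal W$.

Let $K_0$ be the smallest adequate level with $|\mathcal J_K|=u$ under rule (a), or with $\mathrm{rank}(\Gamma_K)=d$ under rule (b). We have $r_n=o(\delta_n)$ and $\delta_n\to0$. Applying Step 3 to the finitely many levels $K\le K_0$ shows that, with probability tending to one, the procedure selects $K_0$ and $\widehat{\mathcal J}_{K_0}=\mathcal J$. Lemma 1 gives the rate for $\widehat P_\gamma$.

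Under rule (b), $\Gamma_{K_0}$ has rank $d$ and range $\Sigma\mathcal S_{Y|X}$. The span of the leading $d$ eigenvectors of $\widehat\Gamma_{K_0}$ is therefore within $O_p(r_n)$ of that range. By Lemma 1, the map $w\mapsto\sum_{j\le K_0}\widehat\theta_j^{-1}w_j\widehat\phi_j$ is within $O_p(r_n)$ of its injective population counterpart, which sends $\Sigma\mathcal S_{Y|X}$ onto $\mathcal S_{Y|X}$. This gives the rate for $\widehat P_\beta$. □
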